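# The Price of a Long Horizon in Benign Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

If the cost vectors in online linear optimization have total quadratic variation at most $Q\ge1$, a learner with full information can keep her regret to $O(\sqrt Q)$, however long the game lasts. Hazan and Kale (2011) proved a similar bound under bandit feedback, with extra factors logarithmic in the number of rounds $T$, and asked whether these factors can be removed.

We show that they cannot, even on a disk in the plane, and we determine the optimal rate. In the worst case over convex decision sets in $\mathbb R^n$, the minimax regret is $\Theta(n\sqrt{Q\log T})$ for $n\log T\le Q\le\sqrt T$. The role of the horizon depends on the shape of the decision set. For fixed $Q$ and large $T$, the minimax regret has order $\sqrt Q$ on a polytope, $\sqrt{Q\log T}$ on every other semialgebraic convex set, and $\sqrt{Q\log\log T}$ on a finite set, which includes the multi-armed bandit.

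**Keywords:** bandit linear optimization, variation bounds, minimax regret

## 1. Introduction

The operator of a furnace chooses its settings every morning and reads the fuel bill every evening. She never learns what other settings would have cost. Conditions are nearly the same each day, and the squared disturbances over the whole life of the furnace add up to very little. She may therefore hope that the total amount of fuel she wastes stays bounded. We will see that this depends on her control panel. It matters whether she can only select among a few programs, can blend those programs, or can move over a smoothly curved range of settings.

Her problem is an instance of bandit linear optimization. A learner repeatedly picks a point of a set $\mathcal K\subset\mathbb R^n$ and observes its cost under an unknown linear function. Her regret is her total cost minus that of the best fixed point. The quadratic variation $Q$ is the sum of squared distances of the cost vectors from their mean.

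When the whole cost vector is revealed, regret $O(1+\sqrt Q)$ is achievable (Hazan and Kale, 2010). Under bandit feedback, Hazan and Kale (2011) obtained a bound with leading term $n\sqrt{\vartheta Q\log T}$, where $\vartheta$ is the parameter of a self-concordant barrier for $\mathcal K$. Their first open problem was to remove the dependence on $T$ altogether.

Later work improved the dependence on the dimension. Bubeck et al. (2018) obtained $O(\sqrt{Q\log n}+n\log^2T)$ for the $n$-armed bandit, and Ito et al. (2020) obtained $n\sqrt Q$ up to polylogarithmic factors for general decision sets. Bounds in terms of other measures of variation also contain $\log T$ (Wei and Luo, 2018; Zhang, 2026). The known lower bounds, in contrast, do not grow with $T$ when the variation is fixed (Gerchinovitz and Lattimore, 2016; He and Gu, 2025). Li et al. (2019) showed that a factor $\sqrt{\log T}$ is needed in a different model, where the decision set changes over time.

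We settle the question with matching upper and lower bounds. Up to constants depending on $\mathcal K$, the minimax regret is as follows.

| Decision set | Minimax regret for $1\le Q\le\sqrt T$ |
|---|---|
| Polytope | $\sqrt Q$ |
| Finite set | $\sqrt Q+\min\{\sqrt{Q\log\log T},\ \log\log T\}$ |
| Curved convex set | $\sqrt{Q\log T}$ |

Every semialgebraic convex set is either a polytope or curved. Thus the factor $\sqrt{\log T}$ of Hazan and Kale is necessary, and the ratio between bandit regret and full-information regret is unbounded already in dimension two. We also show that the worst-case dependence on the dimension is exactly linear.

The lower bound for curved sets uses noise that fades with time. On a curved boundary, each doubling of the horizon obliges the learner to locate the optimum more precisely. Noise of variance $q/t$ in round $t$ makes every such refinement cost about $\sqrt q$ in regret, while using only about $q$ of the variation. There are about $\log T$ doublings, so the adversary takes $q\approx Q/\log T$. The trade-off at a single scale is that of Rusmevichientong and Tsitsiklis (2010). We track it across all scales with the van Trees inequality, whose use for regret bounds follows Keskin and Zeevi (2014).

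A finite set presents a different obstacle. A point that has looked bad at every inspection may have been bad only in the inspected rounds. The learner must therefore keep returning to it, and we show that about $\log\log T$ returns are needed. On a polytope she must also keep checking, but a short step towards the suspect vertex suffices, and the lengths of these steps have a finite sum.

## 2. Preliminaries

The decision set $\mathcal K$ is a compact subset of the Euclidean unit ball that spans $\mathbb R^n$, with $n\ge2$. An oblivious adversary fixes $f_1,\dots,f_T$ with $\|f_t\|\le1$, where $T\ge16$. In round $t$ the learner plays $y_t\in\mathcal K$ and sees only $f_t^\top y_t$. We write

$$\mathrm{Regret}_T=\sum_t f_t^\top y_t-\min_{x\in\mathcal K}\sum_t f_t^\top x,\qquad \mu=\frac1T\sum_tf_t,\qquad \delta_t=\|f_t-\mu\|,\qquad Q_T=\sum_t\delta_t^2 .$$

The best fixed point is a minimizer of $\mu^\top x$. Also, $Q_T\le\sum_t\|f_t-f\|^2$ for every vector $f$.

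The *minimax regret* $R(\mathcal K,Q,T)$ is the infimum, over algorithms that know $Q$ and $T$, of the largest expected regret on a sequence with $Q_T\le Q$. The symbols $O,\Omega,\Theta$ hide absolute constants, and a subscript $\mathcal K$ allows them to depend on $\mathcal K$. Logarithms are natural unless marked otherwise, and $\mathrm{clip}_\tau$ is the projection onto $[-\tau,\tau]$.

**Definition 1** Let $\mathrm{opt}(f)=\min_{x\in\mathcal K}f^\top x$. A convex set $\mathcal K$ is *curved* if there is an open set on which $\mathrm{opt}$ is twice continuously differentiable and its Hessian is not identically zero.

Examples are ellipsoids and $\ell_p$ balls with $1<p<\infty$.

### 2.1 Sampling Around the Mean of a Log-concave Distribution

Linear images of log-concave distributions are log-concave. A real log-concave variable $X$ with mean zero and variance $s^2$ satisfies $\Pr[|X|>ts]\le e^{1-t}$ (Lovász and Vempala, 2007). Hence $\mathbf E|X|^j\le e\,j!\,s^j$, which gives

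$$\mathbf E X^4\le66s^4,\qquad\text{and}\qquad \log\mathbf E e^X\le6s^2\ \text{ if } s\le\tfrac12. \tag{1}$$

Let $\mathcal K$ be convex, with affine hull of dimension $d$. Consider a log-concave density on $\mathcal K$ with mean $x$ and covariance $AA^\top$, where $A$ is an $n\times d$ matrix of rank $d$. A *sampler of width $\kappa$* is a random vector $z\in\mathbb R^d$, with mean zero and invertible covariance $C$, that always satisfies $x+Az\in\mathcal K$ and $\|C^{-1}z\|\le\kappa$.

**Lemma 1** *The uniform distribution on the sphere of radius $1/20$ is a sampler of width $20n$ (the spherical sampler). There is also a sampler of width $80\sqrt n$ (the truncated sampler).*

**Proof** Write a draw from the density as $x+AZ$, so that $Z$ has mean zero and identity covariance. For a unit vector $e$, Hölder's inequality and (1) give $\mathbf E|e^\top Z|\ge1/\sqrt{66}$. The positive part of $e^\top Z$ thus has mean at least $1/20$. The support of $Z$ is closed and convex, so it contains the ball of radius $1/20$. The first claim follows, because the spherical sampler has $C=I/(400d)$.

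Let $Z'=Z$ if $\|Z\|\le20\sqrt d$, and $Z'=0$ otherwise. The second case has probability at most $1/400$. By Cauchy–Schwarz and (1), the mean $b=\mathbf EZ'$ has norm at most $1/20$, and $\mathbf E Z'Z'^\top\succeq I/2$. Let $z$ be $Z'$ or $-b$ with equal probability. This is a sampler with $C\succeq I/4$ and $\|z\|\le20\sqrt d$. ■

### 2.2 Medians of Random Probes

To *probe* a point $y$ with $J$ repetitions in a window of rounds, we play it in $J$ distinct uniformly random rounds of the window and take the median cost. We always round $J$ up to an odd integer.

**Lemma 2** *Suppose $\delta_t>\epsilon$ in at most a fraction $\rho\le1/4$ of the window. Then the median differs from $\mu^\top y$ by more than $\epsilon$ with probability at most $(4\rho)^{J/2}$.*

**Proof** Such an error requires more than half of the repetitions to fall in rounds with $\delta_t>\epsilon$. There are at most $2^J$ choices of these repetitions, and each has probability at most $\rho^{J/2}$. ■

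## 3. The Main Theorems and Algorithms

**Main result.** The first theorem gives the optimal rate for general convex sets. Its two parts match when $Q\ge n\log T$.

**Theorem 3** *(a) For every convex $\mathcal K$ there is an algorithm, which needs no knowledge of $Q_T$, with*

$$\mathbf E[\mathrm{Regret}_T]=O\big(n\sqrt{Q_T\log T}+n^{3/2}\log T\big).$$

*(b) There is an absolute constant $C$ and, for every $n\ge2$, a convex $\mathcal K\subset\mathbb R^n$ such that for $T\ge Cn^2$ and $1\le Q\le\sqrt T$,*

$$R(\mathcal K,Q,T)=\Omega\big(n\sqrt{Q\log T}\big).$$

**Polytopes and finite sets.** With finitely many vertices, the horizon leaves the leading term.

**Theorem 4** *Let $\mathcal K$ be a polytope with $N$ vertices. There is an algorithm that is given $Q\ge Q_T$, is not given $T$, and satisfies*

$$\mathbf E[\mathrm{Regret}_T]=O\big(\sqrt{nQ\log N}+N^3\log N\big).$$

*If $\mathcal K$ is a set of $N$ points, the same holds with an additional term $O(N\log\log T)$.*

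**The three regimes.** The last theorem gives the order of the regret for each individual set.

**Theorem 5** *For $T$ sufficiently large depending on $\mathcal K$, and all $1\le Q\le\sqrt T$,*

$$R(\mathcal K,Q,T)=\begin{cases}\Theta_{\mathcal K}(\sqrt Q)&\text{if $\mathcal K$ is a polytope,}\\ \Theta_{\mathcal K}\big(\sqrt Q+\min\{\sqrt{Q\log\log T},\log\log T\}\big)&\text{if $\mathcal K$ is finite,}\\ \Theta_{\mathcal K}(\sqrt{Q\log T})&\text{if $\mathcal K$ is curved.}\end{cases}$$

*Every semialgebraic convex set is a polytope or is curved.*

The multi-armed bandit is the finite set $\{e_1,\dots,e_n\}$. It is often identified with the simplex, but Theorem 5 places the two in different regimes.

### 3.1 Overview of the Algorithms

Algorithm 1 handles general convex sets. It runs exponential weights over $\mathcal K$ (see van der Hoeven et al., 2018), with a prediction of the next cost vector as in Rakhlin and Sridharan (2013). The combination of truncated sampling and learned predictions is due to Ito et al. (2020), and the gradient update of the prediction follows Ito (2021). We make two changes. The truncation in Lemma 1 does not depend on $T$, which avoids extra logarithms. We also allow the residual to be clipped, which permits large learning rates when $Q$ is small.

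**Algorithm 1: Convex sets**

*Input:* a sampler of width $\kappa$, a level $\tau\in(0,2]$, nonempty closed convex subsets $\mathcal M_t$ of the unit ball, and nonincreasing rates $\eta_t\le1/(2\kappa\tau)$. Start with $L_0=m_1'=0$. In round $t$:

1. Let $m_t$ be the projection of $m'_t$ onto $\mathcal M_t$.
2. Let $x_t$ and $A_tA_t^\top$ be the mean and covariance of the density on $\mathcal K$ proportional to $\exp(-\eta_t(L_{t-1}+m_t)^\top x)$.
3. Draw $z_t$ from the sampler, whose covariance is $C_t$. Play $y_t=x_t+A_tz_t$ and compute $r_t=(f_t-m_t)^\top y_t$.
4. Let $g_t$ be the shortest vector with $A_t^\top g_t=\mathrm{clip}_\tau(r_t)\,C_t^{-1}z_t$.
5. Set $L_t=L_{t-1}+m_t+g_t$ and $m'_{t+1}=m_t+r_ty_t/2$.

Algorithm 2 takes the place of the reservoir sampling of Hazan and Kale (2011). It works with a finite set $V\subseteq\mathcal K$. Frequent *local probes* visit only nearly optimal points, and rare *surveys* decide which points those are. A survey takes either *full steps* or, when $\mathcal K$ is convex, *short steps*.

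**Algorithm 2: Probing**

*Input:* a set $V$ of $N\ge2$ points and an integer $Q$. Define the windows $W_0=[1,Q]$ and $W_j=(2^{j-1}Q,2^jQ]$ for $j\ge1$. All probes in a window use distinct rounds. For $t\in W_0$, output $m_t=0$ and the identity map $a_t:V\to V$. In window $j\ge0$:

1. Let $V_j$ be the candidate set of the latest survey in an earlier window, or $V$ if there is none. Fix $v_j\in V_j$.
2. *Local probes.* Probe each $v\in V_j$ with $2j+\log_2(NQ)$ repetitions. Choose $m^{(j)}$ in the unit ball to minimize the largest distance between $v^\top m^{(j)}$ and the median for $v$, over $v\in V_j$.
3. *Survey*, only if $j\in\{32,64,128,\dots\}$. Let $\epsilon_j=2^{-j/8}$. Let $\gamma=1$ for full steps and $\gamma=\epsilon_j$ for short steps. For each $v\in V$, probe $(1-\gamma)v_j+\gamma v$ with $32+8\log_2(NQ)/j$ repetitions, obtaining the median $Y_v$. Set $\hat\mu(v)=(Y_v-(1-\gamma)Y_{v_j})/\gamma$. The new candidate set is $\{v:\hat\mu(v)\le\min\hat\mu+2\epsilon_j\}$.
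4. For $t\in W_{j+1}$, output $m_t=m^{(j)}$ and the map $a_t$ that fixes $V_j$ and sends all other points to $v_j$.

Algorithm 3 plays the rounds that Algorithm 2 leaves free. Its weights are exponential near the leader and have a polynomial tail, in the spirit of Audibert and Bubeck (2010) and of the hybrid regularizer of Bubeck et al. (2018). The tail is integrable, so a point that falls behind forever costs only a bounded amount. Such a point is played so rarely that its estimate must be clipped. We pay for the resulting bias with a bonus whenever its lag reaches a new scale. This bonus is related to the increasing learning rates of Bubeck et al. (2017) and Agarwal et al. (2017).

**Algorithm 3: Finitely many points**

*Input:* a set $V$ of $N\ge2$ points and a number $S>0$. Start with $L_0=0\in\mathbb R^V$, and put

$$\beta=\frac1{64N^3},\quad \eta=\min\Big\{\sqrt{\tfrac{\log N}{nS}},\ \tfrac\beta6\Big\},\quad s=\frac{64N^2}\eta,\quad w(h)=e^{-\eta h}+\beta(1+h/s)^{-3/2}.$$

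In round $t$, receive $m_t$ and $a_t$. Write $a_v=a_t(v)$ and $c_t(v)=m_t^\top a_v$.

1. Find $\lambda$ such that the lags $h_v=L_{t-1}(v)+c_t(v)-\lambda$ are positive and the weights $p_v=w(h_v)$ sum to one. Call $v$ *near* if $h_v<s$. Otherwise $v$ is *far*, and its *level* is $\lfloor\log_2(h_v/s)\rfloor$.
2. Draw $i\sim p$, play $a_i$, and compute $r=(f_t-m_t)^\top a_i$.
3. If $i$ is near, set $g_t(v)=r\,a_v^\top\Sigma^+a_i$ for all near $v$, where $\Sigma^+$ is the pseudoinverse of $\Sigma=\sum_{v\text{ near}}p_va_va_v^\top$. If $i$ is far, set $g_t(i)=\mathrm{clip}_{p_ih_i/4}(r)/p_i$. All other entries of $g_t$ are zero.
4. Set $b_t(v)=h_v/4$ if $v$ is far and is at its current level for the first time. Otherwise set $b_t(v)=0$.
5. Set $L_t=L_{t-1}+c_t+g_t-b_t$.

## 4. Analysis

We derive the upper bounds from four lemmas, which are proved in Section 4.1. The lemmas use only that $\|\mu\|\le1$ and $\delta_t=\|f_t-\mu\|$, and they compare the learner with a fixed point. They therefore also apply when an algorithm runs on a subset of the rounds chosen independently of it.

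**Proof of Theorem 3(a)** The first lemma bounds the regret by the observed residuals, and the second bounds the residuals by the variation.

**Lemma 6** *Suppose that $\tau=2$ or that the sampler is spherical. Over at most $T$ rounds, the expected regret of Algorithm 1 against any $u\in\mathcal K$ is at most*

$$2+\mathbf E\Big[\frac{n\log T}{\min_t\eta_t}+6\kappa^2\sum_t\eta_tr_t^2+2\sum_t\|f_t-m_t\|\,\mathbf 1\{\|f_t-m_t\|>\tau\}\Big].$$

**Lemma 7** *Every run of Algorithm 1 satisfies $\sum_tr_t^2\le2\sum_t\delta_t^2+4+16\,|\{t:\mu\notin\mathcal M_t\}|$.*

Use the truncated sampler with $\tau=2$, let each $\mathcal M_t$ be the unit ball, and set

$$\eta_t=\frac1{4\kappa}\min\bigg\{1,\sqrt{\frac{n\log T}{4+\sum_{j<t}r_j^2}}\bigg\}.$$

The last sum in Lemma 6 vanishes. Since $r_t^2\le4$, we have $\sum_tr_t^2/\sqrt{4+\sum_{j<t}r_j^2}\le2\sqrt{\sum_tr_t^2}$. By Lemma 7 the regret is $O(\kappa\sqrt{n(Q_T+1)\log T}+\kappa n\log T)$, and $\kappa=80\sqrt n$. ■

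**Proof of Theorem 4** Let $\sigma_t=\max_{v\in V}|(f_t-m_t)^\top a_t(v)|$, which is at most $2$.

**Lemma 8** *Run Algorithm 2 with $Q\ge\max\{\sum_t\delta_t^2,\,CN^2\}$, where $C$ is a large absolute constant. Let $u$ minimize $\mu^\top v$ over $V$, and let $\Delta=\max_{v\in V}\mu^\top(v-u)$. There is a random set of bad rounds, of expected size $O(1)$, with the following properties.*

*(i) In every good round $a_t(u)=u$, and the sum of $\sigma_t^2$ over the good rounds is at most $259Q$.*

*(ii) The surveys occupy $O(N\log Q+N\log\log T)$ rounds. In a good round $t>2^{32}Q$, the latest survey from an earlier window satisfies $|\hat\mu(v)-\mu^\top v|\le(Q/t)^{1/16}$ for all $v\in V$. This also holds if the local probes are omitted.*

*(iii) The expected regret against $u$ in the probe rounds is $O(N\log Q)$ with short steps, and $O(N\log Q+N\Delta\log\log T)$ with full steps.*

**Lemma 9** *Fix the inputs $m_t,a_t$ in advance. Suppose that $\sum_t\sigma_t^2\le S$ after $B$ bad rounds are left out. Then for every $u\in V$, Algorithm 3 satisfies*

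$$\mathbf E\sum_tf_t^\top(y_t-a_t(u))=O\big(\sqrt{nS\log N}+N^3\log N+B\big).$$

For a polytope, let $V$ be the vertex set and use short steps. For a finite set, let $V=\mathcal K$ and use full steps. Run Algorithm 2 with $Q'=\lceil\max\{Q,CN^2\}\rceil$, and run Algorithm 3 in the other rounds with $S=259Q'$.

Algorithm 2 uses only its own observations. We may thus condition on its randomness and apply Lemma 9. Replacing $a_t(u)$ by $u$ costs at most $2$ per bad round, and Lemma 8(iii) covers the probe rounds. The theorem follows because $n\le N$ and $N\log Q'\le2\sqrt{Q'}+2N\log N$. ■

**Proof of the upper bounds in Theorem 5** Theorem 4 covers polytopes.

*Finite sets.* Let $\Lambda=\lceil\log\log T\rceil$. Begin with $\Lambda$ passes, each of which plays every surviving point once. After pass $j$, the average observed cost of a survivor $v$ is within $\sqrt{Q/j}$ of $\mu^\top v$, by Cauchy–Schwarz. Discard the points whose average exceeds the smallest by more than $2\sqrt{Q/j}$.

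A best point $u$ always survives, and every survivor has $\mu^\top(v-u)\le4\sqrt{Q/j}$. The sum of $\delta_t$ over these rounds is at most $\sqrt{|\mathcal K|\Lambda Q}$. So the passes have regret $O_{\mathcal K}(\sqrt{Q\Lambda})$, and trivially also $O_{\mathcal K}(\Lambda)$.

If one point survives, play it from then on. Otherwise apply the construction of Theorem 4 to the survivors in the remaining rounds. Now $\Delta\le\min\{2,4\sqrt{Q/\Lambda}\}$, and Lemmas 8 and 9 give further regret $O_{\mathcal K}(\sqrt Q+\Delta\Lambda)$, as required.

*Curved sets.* Theorem 3(a) suffices when $Q\ge\log T$, so assume $Q<\log T$. Let $V\subset\mathcal K$ be a basis of $\mathbb R^n$. Run only the surveys of Algorithm 2, with full steps and $Q'$ as above. They occupy $O_{\mathcal K}(\log\log T)$ rounds.

In the free rounds up to $T_1=\lceil\log T\rceil^{20}$, run the algorithm of Theorem 3(a) with horizon $T_1$. Its regret is $O_{\mathcal K}(\sqrt{Q\log\log T}+\log\log T)$. In the later free rounds, run Algorithm 1 afresh with the spherical sampler and

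$$\tau=\sqrt{Q/\log T},\qquad\eta_t=\frac1{2\kappa\tau},$$

$$\mathcal M_t=\big\{m:\|m\|\le1,\ |m^\top v-\hat\mu(v)|\le(Q'/t)^{1/16}\text{ for all }v\in V\big\}.$$

If this set is empty, use the unit ball instead.

In a good round, $\mathcal M_t$ contains $\mu$ and has diameter $O_{\mathcal K}(1/\log T)$, which is at most $\tau/2$ for large $T$. In such a round $\|f_t-m_t\|>\tau$ implies $\delta_t>\tau/2$, and hence $\|f_t-m_t\|\le2\delta_t\le4\delta_t^2/\tau$. The last term in Lemma 6 therefore has expectation $O(Q/\tau+1)$. Lemma 7 gives $\mathbf E\sum_tr_t^2=O(Q)$. The regret in these rounds is thus $O_{\mathcal K}(\tau\log T+Q/\tau)=O_{\mathcal K}(\sqrt{Q\log T})$. ■

### 4.1 Proofs of the Lemmas

**Proof [Lemma 6]** Let $X$ be uniform on $\mathcal K$, and put $\Phi_\eta(L)=-\eta^{-1}\log\mathbf Ee^{-\eta L^\top X}$. This function is concave in $L$, nonincreasing in $\eta$, and zero at $L=0$. The gradient of $\Phi_{\eta_t}$ at $L_{t-1}+m_t$ is $x_t$, so

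$$\Phi_{\eta_t}(L_{t-1}+m_t)-\Phi_{\eta_t}(L_{t-1})\ge m_t^\top x_t .$$

Under the density of step 2, the variable $\eta_tg_t^\top x$ has standard deviation $\eta_t\|A_t^\top g_t\|\le\eta_t\kappa\min\{|r_t|,\tau\}\le1/2$. By (1),

$$\Phi_{\eta_t}(L_t)-\Phi_{\eta_t}(L_{t-1}+m_t)\ge g_t^\top x_t-6\kappa^2\eta_tr_t^2 .$$

Let $u'$ be the centroid of $(1-1/T)u+\mathcal K/T$. This set has at least a $T^{-n}$ fraction of the volume of $\mathcal K$. Jensen's inequality on it gives $\Phi_\eta(L)\le L^\top u'+(n\log T)/\eta$. Summing over the rounds, and using that $\eta_t$ is nonincreasing, we get

$$\sum_t(m_t+g_t)^\top(x_t-u')\le\frac{n\log T}{\min_t\eta_t}+6\kappa^2\sum_t\eta_tr_t^2. \tag{2}$$

Condition on the past, and write $r_t=a+b^\top z_t$ with $b=A_t^\top(f_t-m_t)$. If $\|f_t-m_t\|\le\tau$, no clipping occurs, and $\mathbf E[A_t^\top g_t]=b$.

Otherwise the sampler is spherical, and by symmetry $\mathbf E[A_t^\top g_t]=\alpha b$ for a scalar $\alpha$. Since clipping is nondecreasing and 1-Lipschitz,

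$$0\le\tfrac12\big(\mathrm{clip}_\tau(a+b^\top z)-\mathrm{clip}_\tau(a-b^\top z)\big)\,b^\top z\le(b^\top z)^2 .$$

Averaging over $z$ shows that we may take $\alpha\in[0,1]$.

The vector $x_t-u'$ lies in the range of $A_t$ and has norm at most $2$. So the conditional mean of the $t$-th term on the left of (2) differs from $f_t^\top(x_t-u')$ by at most $2\|f_t-m_t\|\mathbf 1\{\|f_t-m_t\|>\tau\}$. Finally, $y_t$ has conditional mean $x_t$, and $\|u-u'\|\le2/T$. ■

**Proof [Lemma 7]** We have $(m_t-\mu)^\top y_t=(f_t-\mu)^\top y_t-r_t$. Hence

$$\|m'_{t+1}-\mu\|^2-\|m_t-\mu\|^2\le-\tfrac34r_t^2+|r_t|\delta_t\le-\tfrac14r_t^2+\tfrac12\delta_t^2 .$$

Projecting onto $\mathcal M_t$ does not increase the squared distance to $\mu$ if $\mu\in\mathcal M_t$, and increases it by at most $4$ otherwise. Sum over $t$ and use $\|m_1'-\mu\|\le1$. ■

**Proof [Lemma 8]** Set $f_t=\mu$ for $t>T$, so that every window is complete. Window $j$ needs $O(N(j+\log(NQ)))$ probe rounds, and these fit because $Q\ge CN^2$.

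*Surveys.* In window $j\ge32$, the fraction of rounds with $\delta_t>\epsilon_j^2/2$ is at most $8\cdot2^{-j/2}\le2^{-j/4}/4$. By Lemma 2 and a union bound, all $N$ medians are accurate to $\epsilon_j^2/2$, except with probability $2^{-4j}/Q$. When this holds we say that the survey succeeds. Then every $\hat\mu(v)$ is accurate to $\epsilon_j$, the point $u$ is a candidate, and every candidate $v$ has $\mu^\top(v-u)\le4\epsilon_j$.

*Local probes.* Let $\bar\delta_j^2$ be the average of $\delta_t^2$ over $W_j$. At most $1/16$ of the window has $\delta_t>4\bar\delta_j$. So all medians are accurate to $4\bar\delta_j$, except with probability $2^{-2j}/Q$. When this holds we say that the local probes succeed. Since $\mu$ is a feasible choice of $m^{(j)}$, we then have $|(m^{(j)}-\mu)^\top v|\le8\bar\delta_j$ on $V_j$.

Call the rounds of $W_{j+1}$ bad if the local probes of window $j$ failed, or if a survey defining $V_j$ or $V_{j+1}$ failed. A failure of the local probes in window $j$ affects $2^jQ$ rounds. A failure of survey $j$ affects at most $2^{2j+1}Q$ rounds. The expected number of bad rounds is therefore $O(1)$.

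In a good round of $W_{j+1}$ we have $u\in V_j$ and $\sigma_t\le\delta_t+8\bar\delta_j$. In $W_0$ we have $\sigma_t\le1$. Since $|W_{j+1}|\le2|W_j|$, the good rounds satisfy $\sum\sigma_t^2\le Q+2Q+256Q$. This proves (i).

There are $O(\log\log T)$ surveys, and the sum of $1/j$ over them is bounded. This gives the count in (ii). For $t\in W_j$ with $j>32$, the latest survey has index at least $j/2$. If it succeeded, its error is at most $2^{-j/16}\le(Q/t)^{1/16}$. This proves (ii).

For (iii), playing $y$ in round $t$ has regret at most $\mu^\top(y-u)+2\delta_t$. In a uniformly random round of $W_j$ we have $\mathbf E\delta_t=O(2^{-j/2})$. The analysis of the surveys gives $\mathbf E\max_{v\in V_j}\mu^\top(v-u)=O(2^{-j/16})$. So each local probe round, and each survey round with short steps, has expected regret $O(2^{-j/16})$. Summing over windows gives $O(N\log Q)$. With full steps, each survey round costs at most $\Delta\le2$ more, and we apply the count in (ii). ■

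**Proof [Lemma 9]** For $h>-s$ let $\psi(h)=\int_h^\infty w=e^{-\eta h}/\eta+2\beta s(1+h/s)^{-1/2}$, and define

$$\Psi(L)=\max_\lambda\Big[\lambda-\sum_v\psi(L(v)-\lambda)\Big].$$

This function is concave. At the maximizer the weights $w(L(v)-\lambda)$ sum to one and form the gradient of $\Psi$. All lags are positive there, because $w(0)>1$. Hence $\Psi(L)\le L(u)$. Taking $\lambda=-(\log N)/\eta$ and using $N\beta s=1/\eta$ gives $\Psi(0)\ge-(\log N+3)/\eta$.

By concavity, $\Psi(L_{t-1}+c_t)-\Psi(L_{t-1})\ge p^\top c_t$. We bound $\Psi(L_t)$ from below by keeping the $\lambda$ of step 1. With $x_v=g_t(v)-b_t(v)$, Taylor's theorem gives

$$\Psi(L_t)-\Psi(L_{t-1})\ge p^\top(c_t+g_t-b_t)-\frac12\sum_vx_v^2\max_{|h-h_v|\le|x_v|}|w'(h)|. \tag{3}$$

Let $r_v=(f_t-m_t)^\top a_v$ and $d=\min\{n,N\}$. In the next two steps, expectations are conditional on the past.

*Near points.* Here $p_v\ge\beta/3$ and $a_v^\top\Sigma^+a_v\le1/p_v$. Thus $|x_v|=|g_t(v)|\le6/\beta\le1/\eta$. For $h\ge-1/\eta$ we have $|w'(h)|\le\eta w(h)$, so the maximum in (3) is at most $e\eta p_v$. Moreover,

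$$\mathbf Eg_t(v)=r_v,\qquad \mathbf E\sum_{v\text{ near}}p_vg_t(v)^2=\sum_{i\text{ near}}p_ir_i^2\,a_i^\top\Sigma^+a_i\le d\sigma_t^2 .$$

The near points therefore contribute $O(\eta d\sigma_t^2)$ to the expected remainder in (3).

*Far points.* Here $|x_v|\le h_v/2$. Since $\beta(s/h)^{3/2}=8(\eta h)^{-3/2}$, the polynomial part of $w(h_v)$ dominates both $e^{-\eta h_v}$ and $\eta h_ve^{-\eta h_v/2}$, up to absolute constants. So $p_v=\Theta(\beta(s/h_v)^{3/2})$, and the maximum in (3) is $O(p_v/h_v)$.

We bound $x_v^2$ by $2g_t(v)^2+2b_t(v)^2$. A bonus at level $k$ then lowers the right side of (3) by $O(p_vh_v)=O(\beta s2^{-k/2})$. Each point receives one bonus per level, so all bonuses together cost $O(N\beta s)=O(1/\eta)$.

The estimate satisfies $\mathbf E[p_vg_t(v)^2/h_v]\le\sigma_t^2/s$. Its bias $e_t(v)=r_v-\mathbf Eg_t(v)$ satisfies

$$|e_t(v)|\le\min\Big\{2,\ \frac{4\sigma_t^2}{p_vh_v}\Big\}, \tag{4}$$

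so $p_v|e_t(v)|\le4\sigma_t^2/s$. Summed over the far points, these two quantities are $O(N\sigma_t^2/s)=O(\eta\sigma_t^2)$. For near points we put $e_t(v)=0$.

*Summation.* Sum (3) over the rounds, take expectations, and use the two bounds on $\Psi$. This yields

$$\mathbf E\sum_tf_t^\top(y_t-a_t(u))\le O\Big(\frac{\log N}\eta+\eta d\sum_t\sigma_t^2\Big)+\mathbf E\sum_t\big(|e_t(u)|-b_t(u)\big).$$

The first term has the claimed order, since $\sum_t\sigma_t^2\le S+4B$ and $\eta d\le1$.

We finish by showing that the last sum is at most $2B$ on every run. It is zero if $u$ is never far. Otherwise let $k$ be the highest level that $u$ reaches. Its bonuses total at least $2^ks/4$. Whenever $u$ is far,

$$p_uh_u\ge\beta h_u(2h_u/s)^{-3/2}\ge\beta s2^{-k/2}/4 .$$

By (4), the total bias in good rounds is at most $16\cdot2^{k/2}S/(\beta s)$. Since $\beta s^2=64N/\eta^2\ge64S$, this is at most $2^{k/2}s/4$, and the bonuses cover it. Each bad round adds at most $2$. ■

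## 5. The Lower Bounds

Every decision set has $R(\mathcal K,Q,T)=\Omega_{\mathcal K}(\sqrt Q)$, by a standard argument. Take distinct $x,x'\in\mathcal K$. In the first $\lfloor Q\rfloor$ rounds let $f_t=\pm(x-x')/\|x-x'\|$ with independent fair signs, and let $f_t=0$ afterwards. The learner's expected cost is zero, while the better of $x$ and $x'$ has expected cost $-\Omega(\|x-x'\|\sqrt Q)$. This settles the polytope case of Theorem 5.

### 5.1 Curved Sets

The next lemma isolates what we need from curvature. Condition (A) says that playing well requires knowing a hidden parameter. Condition (B) says that information about this parameter must be paid for with regret.

**Lemma 10** *Let $\theta\mapsto\mu_\theta$ be a continuously differentiable map from $[-a,a]^k$ to the ball of radius $1/2$, and put $G(\theta,x)=\mu_\theta^\top x-\mathrm{opt}(\mu_\theta)$. Let $J$ be a nonempty set of coordinates. Suppose there are $c_1,c_2>0$ and a measurable map $\hat\theta$ such that for all $\theta$ and all $x\in\mathcal K$,*

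$$G(\theta,x)\ge c_1\|\theta-\hat\theta(x)\|^2, \tag{A}$$

$$|J|\,\|\nabla_\theta(\mu_\theta^\top x)\|^2\le c_2\,G(\theta,x)\max_{i\in J}x_i^2. \tag{B}$$

*If $T$ exceeds an absolute constant, $T\ge1/(a^4c_1c_2)$ and $1\le Q\le\sqrt T$, then*

$$R(\mathcal K,Q,T)=\Omega\big(k\sqrt{c_1/c_2}\,\sqrt{Q\log T}\big).$$

**Proof** Let $\varphi(z)=\cos^2(\pi z/2)$ on $[-1,1]$, and $\varphi=0$ elsewhere. This is a symmetric, continuously differentiable density with $\int\varphi'^2/\varphi=\pi^2$. Draw the coordinates of $\theta/a$ and the variables $\zeta_{t,i}$ independently from $\varphi$. Set

$$q=\frac Q{1+\log T},\qquad\nu_t^2=\min\Big\{\frac14,\frac qt\Big\},\qquad f_t=\mu_\theta+\frac{\nu_t}{\sqrt{|J|}}\sum_{i\in J}\zeta_{t,i}e_i .$$

Every realization has $\|f_t\|\le1$ and $Q_T\le\sum_t\nu_t^2\le Q$. It suffices to bound the average regret of a deterministic learner. The noise has mean zero, so this average is at least $\sum_t\rho_t$, where $\rho_t=\mathbf E\,G(\theta,y_t)$.

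*Information.* After round $t$, let $i\in J$ maximize $|y_{t,i}|$. We show the learner all $\zeta_{t,j}$ with $j\ne i$, together with

$$O_t=F_t(\theta)+\zeta_{t,i},\qquad F_t(\theta)=\frac{\sqrt{|J|}\,\mu_\theta^\top y_t}{\nu_t\,y_{t,i}} .$$

These data determine her cost. If $y_{t,i}=0$, then by (B) her cost does not depend on $\theta$, and we set $F_t=0$.

Let $P$ be the joint density of $\theta$ and the data before round $t$. It depends on $\theta$ only through the prior and the factors $\varphi(O_j-F_j(\theta))$. Thus $\nabla_\theta\log P$ is the score of the prior plus one term for each earlier round, and these terms are martingale differences given $\theta$. By (B),

$$\mathbf E\|\nabla_\theta\log P\|^2\le I_t:=\frac{\pi^2k}{a^2}+\pi^2c_2\sum_{j<t}\frac{\rho_j}{\nu_j^2}.$$

The density $P$ is continuously differentiable in $\theta$ and vanishes on the boundary of the cube. Integration by parts in each coordinate gives $\mathbf E[(\hat\theta(y_t)-\theta)^\top\nabla_\theta\log P]=k$. Cauchy–Schwarz then gives $\mathbf E\|\hat\theta(y_t)-\theta\|^2\ge k^2/I_t$, which is the van Trees inequality (Gill and Levit, 1995). By (A),

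$$\rho_t\ge c_1k^2/I_t .$$

*Summing over scales.* It follows that

$$I_{t+1}^2-I_t^2\ge2I_t\cdot\pi^2c_2\rho_t/\nu_t^2\ge2\pi^2c_1c_2k^2\,t/q .$$

So $I_{t+1}\ge\alpha t$, where $\alpha=\pi k\sqrt{c_1c_2/q}$. Let $t_0=\lceil\max\{4q,2I_1/\alpha\}\rceil$. Our assumptions give $t_0=O(T^{3/4})$. For $t\ge t_0$ we have $I_{t+1}-I_1\ge\alpha t/2$ and $\nu_t^2-\nu_{t+1}^2=q/(t(t+1))$. Summation by parts now gives

$$\pi^2c_2\sum_{t=1}^T\rho_t=\sum_{t=1}^T\nu_t^2(I_{t+1}-I_t)\ge\sum_{t=1}^T(\nu_t^2-\nu_{t+1}^2)(I_{t+1}-I_1)\ge\frac{\alpha q}2\sum_{t=t_0}^T\frac1{t+1}.$$

The last sum is $\Omega(\log T)$. Hence $\sum_t\rho_t=\Omega(k\sqrt{c_1q/c_2}\,\log T)$, which is the claim. ■

**Proof of the lower bound for curved sets** The Hessian of $\mathrm{opt}$ is nonzero on some open set, so $\mathrm{opt}$ itself is nonzero at some point $f$ of that set. Since $\mathrm{opt}$ is concave, we can choose a direction $w$ and constants $a,c>0$ such that $H(\theta)=\mathrm{opt}(f+\theta w)$ is twice continuously differentiable on $[-2a,2a]$, with $H\ne0$ and $H''\le-c$ there. Define

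$$\mu_\theta=b\,\frac{f+\theta w}{|H(\theta)|},$$

with $b>0$ so small that $\|\mu_\theta\|\le1/2$. Then $\mathrm{opt}(\mu_\theta)$ is a constant, equal to $b$ or $-b$. We check the conditions of Lemma 10 with $k=1$ and $J=\{1,\dots,n\}$.

The function $\theta\mapsto(f+\theta w)^\top x-H(\theta)$ is nonnegative and $c$-strongly convex. It is therefore at least $\frac c2(\theta-\hat\theta(x))^2$ on $[-a,a]$, where $\hat\theta(x)$ is its minimizer on that interval. Multiplying by $b/|H(\theta)|$ proves (A).

Because $\mathrm{opt}(\mu_\theta)$ is constant, the derivative of $\mu_\theta^\top x$ in $\theta$ equals $G'=\partial_\theta G$. Choose $M$ such that $|G''|\le M$ and $|G'|\le Ma\|x\|$ for all $x\in\mathcal K$ and $|\theta|\le2a$. For $|\theta|\le a$, Taylor's theorem at the point $\theta-G'/M$ and the inequality $G\ge0$ give $G'^2\le2MG$.

If $\|x\|\ge b$, this gives $G'^2\le(2M/b^2)\,G\|x\|^2$. If $\|x\|<b$, then $|\mu_\theta^\top x|\le b/2$, so $G\ge b/2$ and $G'^2\le(2M^2a^2/b)\,G\|x\|^2$. Since $\|x\|^2\le n\max_ix_i^2$, condition (B) follows. Lemma 10 gives $R(\mathcal K,Q,T)=\Omega_{\mathcal K}(\sqrt{Q\log T})$. ■

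**Proof of Theorem 3(b)** For $n=2$ take the unit disk, which is curved because $\mathrm{opt}(f)=-\|f\|$. For $n\ge3$ we put the noise on a coordinate that the learner cannot change, a device used by Shamir (2015). Let $k=n-2$, $a=1/\sqrt k$ and $J=\{1\}$, and define

$$\mathcal K=\big\{\tfrac12(1,z,\omega):z\in\mathbb R^k,\ \|z\|^2\le\omega\le1\big\},\qquad\mu_\theta=\tfrac16(\|\theta\|^2,-2\theta,1).$$

Then $\mu_\theta^\top x=(\|\theta-z\|^2+\omega-\|z\|^2)/12$, and $\mathrm{opt}(\mu_\theta)=0$. So (A) holds with $\hat\theta(x)=z$ and $c_1=1/12$. The gradient in $\theta$ is $(\theta-z)/6$, so (B) holds with $c_2=4/3$. Apply Lemma 10. ■

**Lemma 11** *A semialgebraic convex set $\mathcal K$ that is not curved is a polytope.*

**Proof** The function $\mathrm{opt}$ is semialgebraic by the Tarski–Seidenberg theorem. By smooth cell decomposition (van den Dries, 1998, Chapter 7), it is twice continuously differentiable on finitely many connected open sets $U_j$ whose union is dense. Its Hessian vanishes on each $U_j$, so its gradient there is a constant $v_j$. Wherever it exists, the gradient of $\mathrm{opt}$ at $f$ is the minimizer of $f^\top x$ over $\mathcal K$. Hence $v_j\in\mathcal K$, and $\mathrm{opt}(f)=\min_jf^\top v_j$ on a dense set. By continuity this holds everywhere, so $\mathcal K$ is the convex hull of the $v_j$. ■

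### 5.2 Finite Sets

It remains to prove the lower bound for finite sets. The argument uses a doubly exponential grid of times. Similar grids arise in learning with few switches (Cesa-Bianchi et al., 2013).

**Proof** Choose $\mu_0$ with a unique minimizer $v\in\mathcal K$. Some point of $\mathcal K$ is not a multiple of $v$. Adding to $\mu_0$ a suitable vector orthogonal to $v$ therefore gives a vector $\mu_1$ for which $\mu_1^\top v=\mu_0^\top v$ and $v$ is not optimal. Scale both vectors by a common factor so that they lie in the unit ball. There is $\gamma\in(0,1]$ such that every $x\ne v$ is at least $\gamma$ from optimal under $\mu_0$, and $v$ is at least $\gamma$ from optimal under $\mu_1$.

Put

$$k=\big\lfloor\tfrac12\log_2\log T\big\rfloor,\qquad\Delta=\min\big\{1,\sqrt{Q/(4k)}\big\}.$$

The *constant sequence* has $f_t=\Delta\mu_0$ in all rounds. For a set $F$ of at most $k$ rounds, the *$F$-sequence* has $f_t=\Delta\mu_0$ on $F$ and $f_t=\Delta\mu_1$ elsewhere. All these sequences have variation at most $4\Delta^2k\le Q$. We show that every algorithm has expected regret at least $\gamma\Delta k/2$ on one of them. We may assume that its expected regret on each $F$-sequence is at most $\Delta k$.

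Let $X$ be the random set of rounds in which the algorithm plays a point other than $v$ on the constant sequence. Suppose that $X\cap[1,t]=F$. With the same random bits, the algorithm then behaves identically on the $F$-sequence through round $t$, since all its observations agree.

On the $F$-sequence, compare the algorithm with a minimizer of $\mu_1$. Each round of $F$ contributes at least $-2\Delta$. Every other round contributes at least $0$, and at least $\gamma\Delta$ if $v$ is played. Hence

$$\Delta k\ge-2\Delta k+\gamma\Delta(t-k)\Pr[X\cap[1,t]=F].$$

For $2k\le t\le T$ this gives

$$\Pr[X\cap[1,t]=F]\le\frac{6k}{\gamma t}. \tag{5}$$

Let $D=\lceil12k^2/\gamma\rceil$ and $t_j=D^{2^{j-1}}$, so that $t_j=D\prod_{i<j}t_i$. Since $2^k\le\sqrt{\log T}$, we have $t_k\le T$ for large $T$. Let $s_j$ be the $j$-th smallest element of $X$, or $\infty$ if there is none.

For $j\le k$, consider the event that $j$ is the first index with $s_j>t_j$. On this event $X\cap[1,t_j]=\{s_1,\dots,s_{j-1}\}$, and there are at most $\prod_{i<j}t_i$ possibilities for this set. By (5), the event has probability at most $6k/(\gamma D)\le1/(2k)$.

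So $|X|\ge k$ with probability at least $1/2$. The expected regret on the constant sequence is then at least

$$\gamma\Delta k/2=\Omega_{\mathcal K}\big(\min\{\sqrt{Q\log\log T},\ \log\log T\}\big).$$

Together with the bound $\Omega_{\mathcal K}(\sqrt Q)$, this completes the proof of Theorem 5. ■

## 6. Conclusions and Open Problems

Among semialgebraic convex sets, bounded variation permits bounded bandit regret exactly on polytopes. On all the others the horizon costs a factor $\sqrt{\log T}$, and on finite sets it has a doubly logarithmic cost.

The sequences in Lemma 10 consist of a fixed vector plus independent noise of known variance. The same lower bound therefore applies to variance-dependent guarantees for stochastic linear bandits. Both lower bounds also apply to guarantees in terms of $\sum_t\|f_t-f_{t-1}\|^2$, since this sum is at most $4Q_T$.

Three questions remain open.

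1. Theorem 4 needs a bound on the variation. Can regret on a polytope be independent of the horizon without one?
2. The additive term in Theorem 4 is polynomial in the number of vertices, and Algorithm 1 uses exact moments of log-concave distributions. Can the additive term be made polynomial in $n$ and $\log N$, and can our rates be attained in polynomial time?
3. Some convex sets that are not semialgebraic are neither polytopes nor curved. Which geometric quantity determines their regret?
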